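# DIMENSION RECOVERY FOR TRIMMED SPANNING TREES BY COUNTING COMPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantile-trimmed minimum spanning tree energies recover the dimension of an independent sample whose density is bounded above and away from zero on a full-dimensional compact convex polytope. The existing proof invokes a law of large numbers for spanning trees that rests on continuum percolation. We give a short, self-contained proof for every dimension, every fixed positive exponent, and every fixed quantile band. A trimmed energy is an integral of a clipped count of connected components. At one threshold, a binomial formula gives the limit of this count. Across thresholds, it is controlled by assigning each component its own empty ball. Dominated convergence then gives the theorem, with convergence in $L^1$. Beyond basic integration theory, the proof uses only Lebesgue differentiation and the Efron–Stein inequality.

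## 1 INTRODUCTION

The minimum spanning tree (MST) of $n$ points spread over a $d$-dimensional region has about $n$ edges of typical length $n^{-1/d}$. The sum of their $\alpha$-th powers should therefore grow like $n^{1-\alpha/d}$, and fitting this growth gives an estimate of $d$. Anonymous (2026) restrict the sum to a quantile band of edge lengths. Their Theorem 1 shows that every fixed band recovers $d$ for independent samples from a density bounded above and away from zero on a full-dimensional compact convex polytope.

Their proof starts from the MST law of large numbers of Penrose & Yukich (2001), which carries most of the difficulty. Whether a given edge belongs to the tree can depend on distant points, and that law uses percolation theory to control the dependence. However, a trimmed energy depends only on how many edges exceed each length. These numbers count components of a geometric graph, and small components can be recognized locally.

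We work with these counts throughout. The connection between spanning trees and components is classical (Section 2). What we add is a complete argument along this route that covers the whole theorem, including large exponents and bands containing the longest edges.

Our contributions are:

1. **An elementary proof of the full theorem.** Two short lemmas and one integral identity give the result under the original assumptions, without citing any limit theorem for random graphs (Section 3 and Appendix A).
2. **A volume argument for long edges.** Under these assumptions, disjoint empty balls give an exponential tail bound that handles all exponents at once (Lemma 2).
3. **A direct treatment of trimming.** Selecting a band applies a Lipschitz function to the component count. Endpoint bands and rounding conventions need no separate analysis (Appendix A.4).

## 2 Related Work

**Power-Weighted Spanning Trees.** Steele (1988) establishes the growth rate for $0<\alpha<d$. Aldous & Steele (1992) treat $\alpha=d$ for uniform samples, and Yukich (2000) covers $\alpha\ge d$ for densities bounded away from zero on a cube. Penrose & Yukich (2001) allow general weights of polynomial growth on convex polytopes. Divol & Polonik (2019) prove laws for total persistence on a cube, including the MST case, and note that their arguments become much more involved on general convex bodies.

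**Spanning Trees and Component Counts.** The closest earlier argument is that of Avram & Bertsimas (1992). They integrate component counts over the threshold and expand by component size, obtaining a series for the MST constant of uniform points on a torus. We take both ideas from them; Vecer (2026) gives a recent application of the same integral. Penrose (1996) and Bezuidenhout et al. (1998) obtain the limiting distribution of edge lengths. Laws of large numbers for component counts with general densities appear in Penrose (2003, Chapter 13) and Mitsche & Penrose (2020). Our Lemma 1 is this known law, proved directly from the standard cluster-size formula and a standard packing and variance argument.

**Bounds on Long Edges.** Schweinhart (2020) combines component counts with a deterministic packing bound to find the order of the energy for Ahlfors regular measures when $\alpha<d$. Kozma et al. (2006) bound the longest edge using connectedness of the support and a lower bound on the mass of balls. Our Lemma 2 uses the same two properties to bound the expected number of long edges at every scale.

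## 3 Trimmed energies and dimension recovery

### 3.1 Band energies and the fitted estimator

Let $X_n=\{x_1,\dots,x_n\}$ with $n\ge2$, put $m=n-1$, and write $\ell_{(1)}\le\dots\le\ell_{(m)}$ for the Euclidean MST edge lengths. For a band $I=[a,b]$, define

$$S_{\alpha,I}(X_n)=\sum_{i=\lfloor am\rfloor+1}^{\lfloor bm\rfloor}\ell_{(i)}^\alpha. \tag{1}$$

The fractional variant $T_{\alpha,I}$ instead weights $\ell_{(i)}^\alpha$ by the length of $[i-1,i]\cap[am,bm]$.

The estimator uses a *proportional grid*. Fix $J\ge2$, $R\ge1$, and $0<\rho_1<\dots<\rho_J\le1$. From a sample of size $M$, draw $R$ uniform subsets of each size $n_j=\lfloor\rho_jM\rfloor$, independently of the point locations. The subsets may depend on one another. Let $\overline S_j$ be their average energy at size $n_j$, let $\widehat\beta_I$ be the least-squares slope of $\log\overline S_j$ against $\log n_j$, and set $\widehat d_I=\alpha/(1-\widehat\beta_I)$.

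### 3.2 Dimension recovery from component counts

**Theorem 1** (Anonymous, 2026; here with $L^1$ convergence)**.** *Let $d\ge1$, and let $K\subset\mathbb R^d$ be a compact convex polytope with nonempty interior. Let $x_1,x_2,\dots$ be independent with a density $f$ supported on $K$ and satisfying $0<c\le f\le C<\infty$ there. Fix $\alpha>0$ and $I=[a,b]$ with $0\le a<b\le1$. Then there is $C_{\alpha,I}(f)\in(0,\infty)$ such that*

$$n^{\alpha/d-1}S_{\alpha,I}(X_n)\longrightarrow C_{\alpha,I}(f)\quad\text{in }L^1,\text{ hence in probability.} \tag{2}$$

*Moreover, $\log S_{\alpha,I}(X_n)/\log n\to1-\alpha/d$ in probability. On a proportional grid, $\widehat\beta_I\to1-\alpha/d$ and $\widehat d_I\to d$ in probability as $M\to\infty$. All conclusions hold for $T_{\alpha,I}$ with the same constant.*

The proof follows one quantity: the number $N_n(t)$ of MST edges longer than $tn^{-1/d}$. Lemma 1 shows that $N_n(t)/n$ converges to an explicit function $h(t)$. Lemma 2 bounds its mean by $e^{1-\gamma t^d}$ for a constant $\gamma>0$. Since these edges occupy the top ranks, their count determines how many lie in the band. Integrating over $t$ gives

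$$C_{\alpha,I}(f)=\int_0^\infty\alpha t^{\alpha-1}\varphi(h(t))\,dt,\qquad \varphi(u)=\big(b-\max\{a,1-u\}\big)_+. \tag{3}$$

Appendix A contains the complete proof.

## 4 What makes the argument simpler?

There are two natural comparisons. One is the original proof together with the results it imports. The other is a proof assembled from the component-count literature of Section 2.

| Step | Original proof and its inputs | Earlier component-based work | This proof |
|---|---|---|---|
| Limit at one threshold | Poisson coupling; MST stabilization through uniqueness of infinite clusters (Alexander, 1995) and blocking sets (Lee, 1997) | Poisson approximation or subadditivity for general $f$; direct series for uniform $f$ | One binomial formula and Efron–Stein |
| Long edges | MST degree bound and a moment estimate of Yukich (2000) | Packing for $\alpha<d$; further tail estimates on the cube | One empty ball per component |
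| Trimming | Weak convergence, quantile convergence, truncation, and a rounding estimate | Not treated | The Lipschitz function $\varphi$ |

The main saving over the assembled proof concerns the longest edges. Packing bounds $N_n(t)/n$ by a multiple of $t^{-d}$, which is integrable against $t^{\alpha-1}$ at infinity only when $\alpha<d$. Lemma 2 is also a volume comparison, but it packs balls into the region far from the sample. That region has exponentially small expected mass, so one bound serves every exponent, with no analysis of faces or corners. The proof also needs no infinite point process and no separate case for $d=1$.

## 5 Conclusion and Limitations

For the sampling model of Theorem 1, dimension recovery follows from a component count, a volume bound, and dominated convergence. We know of no proof of the full statement with fewer prerequisites, although simplicity remains a matter of judgment.

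The theorem and the component-count method are due to earlier authors. Our argument gives no convergence rate, and we do not treat curved supports, dependent samples, or bands that shrink with $n$.

# Appendix

## A COMPONENT COUNTS: DEFINITIONS AND PROOF

We work under the assumptions of Theorem 1. Write $\mu$ for the sampling law, $|\cdot|$ for Lebesgue measure, $B(x,r)$ for an open ball, and $D$ for the diameter of $K$. We use two textbook results.

- **Lebesgue differentiation.** If $f$ is integrable, then for almost every $x$, the function $y\mapsto f(x+\varepsilon y)$ converges to the constant $f(x)$ in $L^1$ of every ball as $\varepsilon\to0$.
- **The Efron–Stein inequality** (Efron & Stein, 1981). If $F$ is a bounded symmetric function of $n$ i.i.d. variables, and changing one variable changes $F$ by at most $\Delta$, then $\operatorname{Var}F\le n\Delta^2/2$.

### A.1 Long edges count components

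For $t>0$, put $r=tn^{-1/d}$ and let $G$ join sample points at distance at most $r$. Recall that $N_n(t)$ counts MST edges longer than $r$. Then

$$G\text{ has exactly }N_n(t)+1\text{ components.} \tag{4}$$

Indeed, if $xy$ is an edge of $G$, the MST path from $x$ to $y$ has no edge longer than $r$, since exchanging that edge for $xy$ would give a shorter tree. Deleting the $N_n(t)$ long edges from the MST therefore leaves exactly the components of $G$.

### A.2 The limit at one threshold

Fix $t>0$. Let $\Gamma_k$ be the set of $y=(y_2,\dots,y_k)\in(\mathbb R^d)^{k-1}$ for which $0,y_2,\dots,y_k$ form a connected graph when points at distance at most $t$ are joined. Let $U(y)$ be the union of the closed balls of radius $t$ around these $k$ points. For $k=1$, integration over $\Gamma_1$ means evaluation at the empty tuple.

**Lemma 1** (Component density)**.** *For each $t>0$, $N_n(t)/n$ converges in $L^1$ to*

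$$h(t)=\sum_{k\ge1}\frac1{k!}\int_{\mathbb R^d}\int_{\Gamma_k}f(x)^k e^{-f(x)|U(y)|}\,dy\,dx. \tag{5}$$

*Proof.* *Mean.* Let $\sigma$ be the size of the component of $x_1$. Each component contributes one to the sum of reciprocal component sizes over all vertices. By (4) and symmetry, $\mathbb E[N_n(t)+1]/n=\mathbb E[1/\sigma]$.

Given $x_1=x$, the points $n^{1/d}(x_j-x)$, $j\ge2$, are independent with density $g_n/n$, where $g_n(y)=f(x+n^{-1/d}y)$. We have $\sigma=k$ exactly when some $k-1$ of them form a tuple $y\in\Gamma_k$ and the others avoid $U(y)$. Thus, for $n\ge k$,

$$\mathbb P(\sigma=k\mid x_1=x)=\frac{\binom{n-1}{k-1}}{n^{k-1}}\int_{\Gamma_k}\Big(1-\frac1n\int_{U(y)}g_n\Big)^{n-k}\prod_{j=2}^k g_n(y_j)\,dy.$$

All the $y_j$ and $U(y)$ lie in the closed ball of radius $kt$ about $0$. For almost every $x$, $g_n\to f(x)$ in $L^1$ of that ball. Hence the product tends to $f(x)^{k-1}$ in $L^1(\Gamma_k)$, while the power lies in $[0,1]$ and tends pointwise to $e^{-f(x)|U(y)|}$. The prefactor tends to $1/(k-1)!$.

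Integrating these conditional probabilities against $f(x)\,dx$, bounded convergence shows that $\mathbb P(\sigma=k)/k$ tends to the $k$-th term of (5). Since $\sum_{k>L}\mathbb P(\sigma=k)/k\le1/L$ for every $n$, we obtain $\mathbb E[1/\sigma]\to h(t)$.

*Variance.* Insert a point $z$ into a configuration. If it is adjacent to $j$ components, the component count changes by $1-j$. Choose one neighbour of $z$ in each of them. The balls of radius $r/2$ around these neighbours are disjoint and lie in $B(z,3r/2)$, so $0\le j\le3^d$. Moving one sample point therefore changes $N_n(t)$ by at most $3^d$. Efron–Stein gives $\operatorname{Var}(N_n(t)/n)\le9^d/(2n)\to0$. □

### A.3 One empty ball per component

**Lemma 2** (Uniform tail bound)**.** *Let $\gamma=c|K|/(6D)^d$. For all $n\ge2$ and $t>0$,*

$$\mathbb E N_n(t)/n\le e^{1-\gamma t^d}. \tag{6}$$

*Proof.* We may assume $r<D$, since otherwise $N_n(t)=0$. Put $s=r/6$. For $y\in K$, the set $y+(s/D)(K-y)$ lies in $K$ by convexity, and within distance $s$ of $y$. Hence

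$$\mu(B(y,s))\ge p:=c|K|(s/D)^d=\gamma t^d/n. \tag{7}$$

Let $V=\{z\in K:\operatorname{dist}(z,X_n)\ge s\}$. By (7) and Fubini's theorem, $\mathbb E\mu(V)\le(1-p)^n\le e^{-np}$.

Suppose $N_n(t)\ge1$, and let $Q$ be a component of $G$. The continuous function $\operatorname{dist}(\cdot,Q)$ vanishes on $Q$ and exceeds $6s$ at every other sample point. Since $K$ is connected, it equals $2s$ at some $y_Q\in K$. Every $z\in B(y_Q,s)$ satisfies

$$s<\operatorname{dist}(z,Q)<3s<\operatorname{dist}(z,X_n\setminus Q).$$

Thus $Q$ is the unique component nearest to $z$, and the sets $B(y_Q,s)\cap K$ are disjoint subsets of $V$. Each has mass at least $p$, so $pN_n(t)\le\mu(V)$. This inequality also holds when $N_n(t)=0$.

Taking expectations gives $\mathbb EN_n(t)/n\le e^{-\gamma t^d}/(\gamma t^d)$, which implies (6) when $\gamma t^d\ge1$. Otherwise (6) follows from $N_n(t)/n\le1$. □

### A.4 Proof of Theorem 1

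*Proof of the energy limit.* Set $[a_n,b_n]=[\lfloor am\rfloor,\lfloor bm\rfloor]$ for $S_{\alpha,I}$, and $[a_n,b_n]=[am,bm]$ for $T_{\alpha,I}$. In either case the energy is $W_n=\sum_i w_i\ell_{(i)}^\alpha$, with $w_i=|[i-1,i]\cap[a_n,b_n]|$.

The edges longer than $tn^{-1/d}$ are those with $i>m-N_n(t)$. Their total weight, divided by $n$, is

$$Z_n(t)=\frac1n\big(b_n-\max\{a_n,m-N_n(t)\}\big)_+.$$

Writing $v^\alpha=\int_0^v\alpha t^{\alpha-1}dt$ for each rescaled length $v=n^{1/d}\ell_{(i)}$ gives

$$n^{\alpha/d-1}W_n=\int_0^\infty\alpha t^{\alpha-1}Z_n(t)\,dt. \tag{8}$$

Both $an-a_n$ and $bn-b_n$ lie in $[0,2)$, so $|Z_n(t)-\varphi(N_n(t)/n)|\le2/n$, with $\varphi$ as in (3). Since $\varphi$ is 1-Lipschitz, Lemma 1 yields

$$\delta_n(t):=\mathbb E|Z_n(t)-\varphi(h(t))|\longrightarrow0\quad\text{for every }t>0.$$

As the limit of $\mathbb EN_n(t)/n$, the function $h$ is nonincreasing, lies in $[0,1]$, and obeys the bound in (6). Also $0\le Z_n(t)\le N_n(t)/n$ and $0\le\varphi(h(t))\le h(t)$. Hence the constant in (3) is finite, and $\delta_n(t)\le2e^{1-\gamma t^d}$. By (8), Tonelli's theorem, and dominated convergence,

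$$\mathbb E\big|n^{\alpha/d-1}W_n-C_{\alpha,I}(f)\big|\le\int_0^\infty\alpha t^{\alpha-1}\delta_n(t)\,dt\longrightarrow0.$$

For positivity, the $k=1$ term of (5) gives $h(t)\ge\int f(x)e^{-f(x)|B(0,t)|}dx$, which tends to $1$ as $t\downarrow0$. Thus $\varphi(h(t))\to\varphi(1)=b-a>0$, and $C_{\alpha,I}(f)>0$. This proves (2) for both energies. □

### A.5 From the energy limit to the fitted dimension

This last step follows Anonymous (2026).

*Proof of the remaining assertions.* Since the limit in (2) is positive,

$$\log W_n=(1-\alpha/d)\log n+\log C_{\alpha,I}(f)+o_{\mathbb P}(1).$$

Dividing by $\log n$ gives the logarithmic limit.

Each subset in the proportional grid is itself an i.i.d. sample, so (2) applies to each of the finitely many subsets. Averaging and taking logarithms gives

$$\log\overline S_j=(1-\alpha/d)\log n_j+\log C_{\alpha,I}(f)+\epsilon_j,\qquad\epsilon_j\xrightarrow{\mathbb P}0.$$

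With $u_j=\log n_j-J^{-1}\sum_k\log n_k$, the least-squares formula reads

$$\widehat\beta_I-(1-\alpha/d)=\frac{\sum_ju_j\epsilon_j}{\sum_ju_j^2}.$$

The $u_j$ converge to finite limits, which are not all zero because the $\rho_j$ are distinct. Hence $1-\widehat\beta_I\to\alpha/d>0$ and $\widehat d_I\to d$ in probability. □

**Scope.** The upper bound on $f$ was never used. The other assumptions on $K$ and $f$ entered only in Lemma 2, through connectedness and the mass bound (7). The same proof therefore applies to any probability density on a compact connected set $K\subset\mathbb R^d$ for which there is $\theta>0$ with $\mu(B(y,s))\ge\theta s^d$ for all $y\in K$ and $0<s\le D$. In that case, take $\gamma=\theta/6^d$.
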